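# Lower and Upper Bounds on the Number of Value Moves in the MODL Grouping Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The MODL method groups the values of a categorical attribute by greedy merges, then improves the result by moving one value at a time. This second stage has been reported to converge quickly, without proof. We show that it admits no polynomial bound in the number $n$ of instances. For $m$ between an absolute constant and $n^{1/4}$, the worst-case number of moves of values of frequency at most $m$ is $n^{\Theta(m)}$. The lower bound holds from the grouping that the greedy merges themselves build on the unpreprocessed values, and only one improving move exists at each step. In particular, $O(\log\log n)$ classes suffice for a superpolynomial run. With no restriction on the frequencies, the worst case lies between $\exp(\Omega((n/\log n)^{1/3}))$ and $\exp(O(\sqrt n))$. For every large enough fixed number $J$ of classes, $n^{\Omega(J)}$ moves can be forced from a chosen initial grouping. In contrast, a linearized move rule always stops after $O(n^3\log n)$ moves.

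**Keywords:** data preparation, grouping, Bayesian model selection, local search, lower bounds

## 1 Introduction

Grouping the values of a categorical attribute is a common preparation step for supervised learning. The MODL method (Boullé, 2005) evaluates a grouping by its posterior probability, and searches for a good one with heuristics intended to run in nearly linear time. It first merges groups greedily. It then moves single values between groups as long as the criterion improves. Boullé compares this post-optimization to K-means and reports rapid convergence, for which he has no proof. We ask what can be proved.

Single moves that are evaluated exactly are known as Hartigan's method in K-means clustering (Hartigan, 1975), and are also used with entropy criteria (Slonim et al., 2002). Manthey and van Rhijn (2023), adapting a construction of Vattani (2011), obtained exponentially long runs of Hartigan's method for a chosen sequence of moves. Manthey et al. (2023) proved it PLS-complete and obtained exponentially long runs for every choice of moves, from a chosen start. These results need exponentially large numbers or exponential precision. With integer coordinates of polynomial size, the gain of a move is a fraction with a polynomial denominator, so the method stops in polynomial time. Har-Peled and Sadri (2005) give related bounds in terms of the spread.

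In the grouping problem, the only numbers are counts that add up to $n$. The analogy with K-means therefore suggests a polynomial bound in $n$.

In this paper, we show that no such bound exists. The exponent of $n$ grows linearly with the frequency of the moved values, and we determine it up to a constant factor for frequencies up to $n^{1/4}$. Our main example uses few classes and needs no adversarial start or choice of moves. We also show that the analogy becomes valid when moves are evaluated to first order, as in the methods of Chou (1991) and of Kurihara and Welling (2009).

The construction borrows four ideas. A chain of gadgets, each triggering the next one twice, appears in Vattani (2011). Moves between parts whose sizes differ by one are used by Manthey et al. (2023). Local search with weights that need only decrease quickly is studied by Scheder and Tantow (2025). Finding nearly equal sums by counting is the classical approach to the Prouhet–Tarry–Escott problem (Borwein and Ingalls, 1994).

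Section 2 states the results and Section 3 builds the data sets. All proofs are in Appendix A.

## 2 The Number of Value Moves

### 2.1 Presentation

**Notations:**

- $n$: number of instances
- $J\ge2$: number of classes
- $I$: number of categorical values
- $K$: number of groups
- $B(I,K)$: number of partitions of $I$ values into at most $K$ groups

Every value and every class occurs in the data, so $I,J\le n$. We identify a value or a group with its vector $X=(X_1,\dots,X_J)$ of class counts. Its *frequency* is $|X|=\sum_jX_j$. Logarithms are natural. The MODL cost of a grouping is

$$\log I+\log B(I,K)+\sum_{\text{groups }X}F(X),\qquad F(X)=\log\frac{(|X|+J-1)!}{(J-1)!}-\sum_j\log X_j!\,.$$

**Definition 1:** A *move* takes one value from its group to another existing group. Its *gain* is the decrease of the cost, and it is *improving* if the gain is positive. A *run* is a sequence of improving moves. A run is *forced* if each of its moves is the only improving move available.

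**Definition 2:** The *MODL algorithm* consists of three stages:

1. starting from one group per value, perform the best merge as long as it lowers the cost,
2. continue merging down to one group, and return to the best grouping seen,
3. perform improving moves until none is left.

Boullé (2005) also describes a final look-ahead stage, which can only add time, and a preprocessing meant to reduce the number of values to $\sqrt n$. We do not apply this preprocessing. In the data sets on which we run the algorithm, the number of values is already below the square root of the number of instances.

### 2.2 Upper Bounds

**Theorem 1:** On any data set and from any grouping, a run contains at most $(2n)^{2m+2}$ moves of values of frequency at most $m$. It contains at most $\exp(2\pi\sqrt{2n/3})$ moves in total.

### 2.3 Lower Bounds

Our main result is that the first bound is optimal, up to a constant factor in the exponent.

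**Theorem 2:** There are absolute constants $c>0$ and $m_0$ such that the following holds whenever $m_0\le m\le n^{1/4}$.

1. There is a data set with at most $n$ instances, $O(m\log n)$ values and $O(m(\log n)^{3/m})$ classes on which the MODL algorithm performs a forced run of at least $n^{cm}$ moves. Every moved value has frequency at most $m$.
2. There is a data set with at most $n$ instances, in which *every* value has frequency at most $m$, that has a forced run of at least $n^{cm}$ moves from a suitable initial grouping.

For $m\ge\log\log n$, the first data set has $O(m)$ classes. Thus $O(\log\log n)$ classes are enough for the algorithm to make $n^{\Omega(\log\log n)}$ moves. Other parameters give much longer runs.

**Theorem 3:** For every large enough $n$, there is a data set with at most $n$ instances on which the MODL algorithm performs a forced run of $\exp(\Omega((n/\log n)^{1/3}))$ moves.

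If we may choose the initial grouping, the number of classes need not grow.

**Theorem 4:** There are absolute constants $c>0$ and $J_0$ with the following property. For every fixed $J\ge J_0$ and every large enough $n$, some data set with $J$ classes and at most $n$ instances has a forced run of at least $n^{cJ}$ moves from a suitable initial grouping.

### 2.4 A Rule with Polynomial Convergence

Let $\psi$ be the digamma function. Define the distance from a value $v$ to a group $X$ by

$$D(v,X)=\sum_jv_j\big(\psi(|X|+J)-\psi(X_j+1)\big).$$

**Definition 3:** A move of $v$ from $X$ to $Y$ is *linearized* if $D(v,Y)\le D(v,X)$, both groups being taken before the move.

**Theorem 5:** Every linearized move gains at least $1/(24n^2)$. A run therefore contains at most $48n^3\log(2n)$ linearized moves.

This rule may stop while other improving moves remain.

## 3 The Artificial Data Sets

We first describe an abstract counter driven by rewards, then encode the rewards in class counts.

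### 3.1 The Counter Pattern

There are $T+1$ groups, numbered $0,\dots,T$, and $T+2$ *bundles*, numbered $0,\dots,T+1$. Each bundle has three values, numbered 1, 2, 3. The *left home* of bundle $i$ is group $i-1$, and its *right home* is group $i$.

The *color* of a value is its number together with the parity of its bundle. The six values that have a given home have distinct colors. The *content* of a group is the set of these values that it holds, viewed as a set of colors. Its *load* is the size of its content.

A bundle is in *position* $0,1,\dots,5$ when its right home holds, respectively, the values

$$\{1\},\quad\{1,2\},\quad\{2\},\quad\{2,3\},\quad\{3\},\quad\{3,1\},$$

and its left home holds the others. Positions are consecutive modulo 6 exactly when they differ by one move.

Some values are *frozen*. Bundle 0 stays in position 1, bundle $T+1$ stays in position 0, and value 3 of bundle 1 stays in group 0. The two values that this places outside the groups are discarded. The other $3T-1$ values are *free*.

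**Definition 4:** Let bundles $i$ and $i+1$ be in positions $p$ and $p'$. For $i<T$, the resulting content of group $i$ has *lag*

$$(p'-4\lfloor p/2\rfloor)\bmod 6.$$

This content is *allowed* if $p$ is odd and the lag is at most 4, or if $p$ is even and the lag is 0. For $i=T$, the six contents with $p'=0$ are allowed and have lag 0. In every group $i$, the subsets of values $\{2,3\}$ of bundle $i+1$ are also allowed, with lag 0. No other content is allowed.

Given positive *scales* $\varepsilon_0,\dots,\varepsilon_{T+1}$, the *reward* of group $i$ with a content $X$ of load at most 4 is

$$\rho_i(X)=\begin{cases}\operatorname{lag}(X)\,\varepsilon_{i+1}&\text{if $X$ is allowed,}\\-\varepsilon_0&\text{otherwise.}\end{cases}$$

A state is *legal* if every bundle is in one of the six positions and every content is allowed. In the *initial state*, bundles $1,\dots,T$ are in position 0.

**Lemma 1:** Assume $\varepsilon_i\ge5\varepsilon_{i+1}$ for all $i$. In a legal state, one group has load 4 and the others have load 3. Call *transfer* the move of a free value from the group of load 4 to its other home. At most one transfer increases the total reward, and it leads to a legal state. From the initial state, $2^{T+1}-2$ such transfers follow one another.

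### 3.2 Encoding the Rewards

Put $g(a)=\log a!$, let $\Delta$ be the forward difference operator, and let

$$\gamma(a)=-\Delta^5g(a)=-\Delta^4\log(a+1)\sim6a^{-4}.$$

A *block* is a set of $384L$ classes, where $L$ is a constant. For each set $W$ of colors, $6L$ of these classes have *type* $W$. A bundle value has one instance in each class whose type contains its color, and none in the others.

**Lemma 2:** There is an absolute constant $L$ with the following property. Let $a\ge1$ be an integer, and let $\chi$ map the sets of at most four colors to $\{-4,\dots,4\}$. One can give each class $j$ of a block, of type $W_j$, a base count $a_j\in\{a,\dots,a+5\}$ so that, for every content $X$ of load $q$,

$$\sum_jg(a_j+|W_j\cap X|)=b(a,q)+\chi(X)\gamma(a).$$

Here $\chi$ is extended to larger sets with values $O(1)$, and $b$ does not depend on $\chi$. The increment $\delta(a,q)=b(a,q+1)-b(a,q)$ is a sum of $192L$ logarithms of integers in $[a+1,a+11]$. It satisfies $\delta(a,q+1)-\delta(a,q)\le192L/a$.

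The data sets depend on positive integers $s,y,T$, where $y$ exceeds a large absolute constant, $T\ge100$ and

$$5^{T+1}y^{36}\le\Big(\frac{y}{2s\log y}\Big)^s.\tag{1}$$

This implies $2s\log y\le y$ and $T\le s\log y$.

**Lemma 3:** Under (1), there are sets $P_i,Q_i$ of $s$ integers in $[y,2y]$, for $1\le i\le T+1$, such that:

1. the numbers $\varepsilon_i=\sum_{a\in P_i}\gamma(a)-\sum_{a\in Q_i}\gamma(a)$ lie in $(0,y^{-5}]$ and satisfy $\varepsilon_i\ge5\varepsilon_{i+1}$,
2. for each $q\le4$, the sums $\sum_a\delta(a,q)$ over any two of these sets differ by at most $y^{-5}$.

We use these scales together with $\varepsilon_0=\gamma(y)$, so Lemma 1 applies. We write

$$\delta_i(q)=\delta(y,q)+\sum_{a\in P_{i+1}}\delta(a,q)+\sum_{a\in Q_{i+1}}\delta(a,q).$$

### 3.3 Definition of the Data Set

The attribute has $4T$ values: the free values, and one *anchor* value for each group. There are four kinds of classes. Counts that are not specified are zero.

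**Block classes.** There are $2s+1$ blocks, shared by all the groups. Anchor $i$ receives base counts from Lemma 2 as follows:

- one block uses $a=y$, with $\chi=0$ on allowed contents and $\chi=-1$ on the others,
- $s$ blocks use the elements $a$ of $P_{i+1}$, with $\chi$ equal to the lag on allowed contents and 0 on the others,
- $s$ blocks use the elements of $Q_{i+1}$, with the opposite of this last function.

The terms $\chi(X)\gamma(a)$ add up to $\rho_i(X)$. This also extends $\rho_i$ to loads above 4, with values $O(y^{-4})$.

**Balance classes.** Each color has $192L(2s+1)$ classes of its own, and a value of that color has one instance in each. For a value with homes $i$ and $i'$, anchor $i$ receives counts $a_j\in[y,2y+10]$ in these classes such that

$$\sum_j\log(a_j+1)=\delta_{i'}(3).$$

Lemma 2 makes this possible. For bundles 0 and $T+1$, take $i'=i$.

Let $S=1536L(2s+1)$ be the number of block and balance classes, and put $h=100S$.

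**Tag classes.** Let $r=\lceil20(T+2)^{2/h}\rceil$. Choose $T+2$ words of length $h$ over $r$ letters, any two agreeing in at most $h/2$ places. They can be chosen one after the other, beginning with the $r$ constant words, because each word excludes at most $2^hr^{h/2}\le r^h/(T+2)$ words. Number them from 0, and give bundle $i$ the word $\lfloor i/2\rfloor$.

There is one tag class for each color, place and letter. A bundle value has one instance in each of the $h$ tag classes given by its color and its word. Each anchor has $y$ instances in each tag class of the six values of its two bundles. Since $T\ge100$, every constant word is used for both parities, so all $6hr$ tag classes occur.

**Filler class.** One last class brings the frequency of every anchor to $M=7hy$. Its count lies between 1 and $hy$.

Finally, the instances of the frozen values are added to the anchors of their groups. They still count in contents and loads.

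All bundle values have the same frequency $w=h+S/4=\Theta(s)$. A group of load $q$ has frequency $M+qw$. The data set has $\Theta(syT)$ instances, which is more than $I^2=16T^2$, and

$$120h\le J=O\big(h(\log y)^{2/h}\big).\tag{2}$$

## 4 Conclusion

The value moves of the MODL algorithm have no polynomial bound in the sample size, even after the greedy merges and with $O(\log\log n)$ classes. For frequencies $m$ between a constant and $n^{1/4}$, the worst-case exponent is of order $m$.

These are worst-case results in exact arithmetic. The constants are large, the scales come from a counting argument, and the gains are very small. A polynomial guarantee requires a change to the algorithm. Two possibilities are the linearized rule and a minimum gain $\tau$, which limits a run to $O(n\log n/\tau)$ moves.

Three questions remain open. The first is the gap between the exponents $1/3$ and $1/2$ in Theorems 3 and 1. The second is whether Theorem 4 holds from the greedy grouping. The third is whether all runs have polynomial length when $J$ is fixed.

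## Appendix A

### A.1 Upper Bounds

We have $0\le F(X)\le|X|\log(2n)$ and $1\le B(I,K)\le n^n$. The total gain of a run is therefore at most $2n\log(2n)$.

**Proof of Theorem 1:**

At most $n$ moves empty a group. The gain of any other improving move of a value $v$ is $\log(P/Q)$, where $P>Q$ are products of $2|v|$ positive integers not exceeding $2n$. If $|v|\le m$, this gain is at least $1/P\ge(2n)^{-2m}$. The number of moves of such values is thus at most

$$n+2n\log(2n)\,(2n)^{2m}\le(2n)^{2m+2}.$$

For the second bound, the cost is determined by two partitions of the integer $n$: the group frequencies, and the nonzero class counts of all the groups. There are fewer than $\exp(\pi\sqrt{2n/3})$ partitions of $n$ (Apostol, 1976, Theorem 14.5), and no cost occurs twice in a run. ∎

**Proof of Theorem 5:**

Extend $F$ to nonnegative real vectors with the Gamma function. Its derivative at $X$ in the direction $v$ is $D(v,X)$. For $x\ge1$, the series $\psi'(x)=\sum_{k\ge0}(x+k)^{-2}$ gives

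$$\frac1{x-1/3}\le\frac1x+\frac1{2x^2}\le\psi'(x)\le\frac1{x-1/2}.$$

Put $x=|X|+J\le2n$. By the Cauchy–Schwarz inequality and $J\ge2$, the second derivative in the direction $v$ satisfies

$$|v|^2\psi'(x)-\sum_jv_j^2\psi'(X_j+1)\le\frac{|v|^2}{x-1/2}-\frac{|v|^2}{x-2/3}\le-\frac1{24n^2}.$$

Hence

$$F(Y+v)\le F(Y)+D(v,Y)-\frac1{48n^2},\qquad F(X-v)\le F(X)-D(v,X)-\frac1{48n^2}.$$

Add these inequalities. Since a move cannot increase $B(I,K)$, the claim follows. ∎

### A.2 The Counter and Its Encoding

**Proof of Lemma 1:**

In a legal state, an even position is followed by an even position. Bundle 0 is odd and bundle $T+1$ is even. So exactly one group $i$ has bundle $i$ odd and bundle $i+1$ even. This group has load 4, and the others have load 3.

A transfer takes bundle $i$ or $i+1$ one position forward or backward, and changes two contents. If the result is not legal, the total reward changes by at most $4\varepsilon_1-\varepsilon_0<0$. A legal forward step of a bundle $k$ increases the lag of group $k-1$ by one, so it increases the total reward by at least $\varepsilon_k-4\varepsilon_{k+1}>0$. A legal backward step reverses such a step and decreases the reward.

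It remains to list the legal forward steps. Suppose that $0<i<T$. The lag of group $i$ is 0, 2 or 4.

- Advancing bundle $i+1$ leaves group $i+1$ allowed, with lag 0. It leaves group $i$ allowed exactly when its lag was 0 or 2.
- Advancing bundle $i$ leaves group $i-1$ allowed, because its lag was 1 or 3. It leaves group $i$ allowed exactly when its lag was 4.

Exactly one of the two steps is therefore legal. If $i=T$, only bundle $T$ can advance, and this is legal. If $i=0$, bundle 1 can advance from position 0. It cannot advance from position 2, because its value 3 is frozen, and this is the only way for the process to end.

Bundle 1 thus makes two steps. During each stay of a bundle $k<T$, $k\ge1$, in an odd position, bundle $k+1$ makes four steps and enters an odd position twice. By induction, bundle $k$ makes $2^k$ steps, and the total is $2^{T+1}-2$. ∎

**Proof of Lemma 2:**

For any function $f$ and any set $U$ of colors,

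$$\sum_{W\subseteq U}(-1)^{|U\setminus W|}f(a+|W\cap X|)=\mathbf 1[U\subseteq X]\,\Delta^{|U|}f(a).$$

Indeed, the terms cancel in pairs when some color of $U$ is outside $X$. For $|U|\le4$, take $f=-\Delta^{5-|U|}g$. The right side is then $\mathbf 1[U\subseteq X]\gamma(a)$. The function $f$ is an integer combination of shifts of $g$, with coefficients adding up to zero.

By Möbius inversion, $\chi$ is a combination of the functions $\mathbf 1[U\subseteq X]$, $|U|\le4$, with bounded integer coefficients. This combination defines its extension to larger sets. Therefore

$$\chi(X)\gamma(a)=\sum_W\sum_{t=0}^5\lambda(W,t)\,g(a+t+|W\cap X|),$$

with integers $\lambda(W,t)$ bounded in absolute value by an absolute constant $L$, and with $\sum_t\lambda(W,t)=0$.

Give the base count $a+t$ to $L+\lambda(W,t)$ classes of type $W$. The identity of the lemma holds with

$$b(a,q)=L\sum_W\sum_{t=0}^5g(a+t+|W\cap X|),$$

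which depends on $X$ only through its load $q$. For a color $z\notin X$,

$$\delta(a,q)=L\sum_{W\ni z}\sum_{t=0}^5\log(a+t+|W\cap X|+1).$$

This sum has $192L$ terms. Adding another color to $X$ increases each by at most $1/a$. ∎

**Proof of Lemma 3:**

By the prime number theorem, at least $y/(2\log y)$ integers $a\in[y,2y]$ are such that $a+5$ is prime. The corresponding numbers $\gamma(a)$ are linearly independent over the rationals. Indeed, in a nontrivial combination, the logarithm of the largest prime $a+5$ has a nonzero coefficient, and all the other logarithms are of smaller integers.

These integers have at least $(y/(2s\log y))^s$ subsets of size $s$. Associate with each subset six sums: $\sum\gamma(a)$, and $\sum\delta(a,q)$ for $0\le q\le4$. Each sum ranges over an interval of length $O(s)\le y$, which we cut into $y^6$ equal parts. By (1), some family of at least $5^{T+1}$ subsets falls in the same part for all six sums. We choose all the $P_i$ and $Q_i$ in this family, which proves the second claim.

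The sums $\sum\gamma(a)$ of the family are distinct. Let $P_1$ and $Q_1$ give the largest and the smallest, so that $0<\varepsilon_1\le y^{-5}$. Cut the interval between them into five equal parts and keep the most populated one. Let $P_2$ and $Q_2$ give the extreme sums in this part, and continue in the same way. At least five subsets remain at step $T+1$. Hence every $\varepsilon_i$ is positive and $\varepsilon_{i+1}\le\varepsilon_i/5$. ∎

### A.3 The MODL Algorithm on the Data Set

We need two descriptions of $F$. For a value $v$ with counts in $\{0,1\}$, define its *attraction* to a group $X$ not containing it by

$$A(v,X)=F(v)+F(X)-F(X+v)=\sum_{j:v_j=1}\log(X_j+1)-H(|X|,|v|),$$

where $H(x,w)=\sum_{t=0}^{w-1}\log(1+x/(J+t))$. If $K$ does not change, moving $v$ from $X$ to $Y$ gains $A(v,Y)-A(v,X-v)$. Also,

$$\frac{w^2}{J+x+2w}\le H(x+w,w)-H(x,w)\le\frac{w^2}{x}.\tag{3}$$

Next, let $E(X)=|X|\log|X|-\sum_jX_j\log X_j$. The usual entropy bounds on multinomial coefficients give

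$$|F(X)-E(X)|\le J\log(|X|+1).\tag{4}$$

If $d$ is the total variation distance between the class proportions of $X$ and $Y$, then

$$\min(|X|,|Y|)\,d^2\le E(X+Y)-E(X)-E(Y)\le|Y|\log\frac{e|X+Y|}{|Y|}.\tag{5}$$

The lower bound follows from Pinsker's inequality. The upper bound holds because a mutual information is at most the entropy of either variable.

**Lemma 4:** On the data set of Section 3.3, the improving moves from a legal state are exactly the transfers that increase the reward. The first two stages of the MODL algorithm return the initial state or its successor. The algorithm then performs a forced run of at least $2^T$ moves.

**Proof:**

Call a group *regular* if it consists of one anchor and of values having that home, and has load at most 4. All constants below are absolute.

*Step 1: attraction to a home.* Let $v$ be a free value with homes $i$ and $i'$. Suppose that group $i$ is regular, with a content $X$ of load $q$ not containing $v$. Adding the contributions of the tag, block and balance classes, the attraction of $v$ to this group is exactly

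$$h\log(y+1)+\delta_i(q)+\delta_{i'}(3)+\rho_i(X\cup\{v\})-\rho_i(X)-H(M+qw,w).\tag{6}$$

Put $\alpha_q=h\log(y+1)+\delta_0(q)+\delta_0(3)-H(M+qw,w)$. By Lemma 3, expression (6) equals

$$\alpha_q+\rho_i(X\cup\{v\})-\rho_i(X)+O(y^{-5}).\tag{7}$$

We have $J+M+5w\le16hy$. Lemma 2 and (3) therefore give, for $q\le3$,

$$\alpha_q-\alpha_{q+1}\ge\frac h{16y}-\frac Sy\ge\frac1y.\tag{8}$$

All rewards are $O(y^{-4})$, so a smaller load always gives a larger attraction.

*Step 2: other attractions.* In a home, every class of $v$ has count at least $y$. By (2), the attraction to a regular home is at least

$$w\log y-H(M+4w,w)\ge w\log\frac{y}{1+y/15}\ge w\log10.$$

The attraction of $v$ to another single free value is at most $w\log2$.

In a regular group that is not a home of $v$, at least $h/2$ tag classes of $v$ are absent. Its other classes have counts below $3y$. The attraction is thus at most $(w-h/2)\log(3y)-H(M,w)$. By (3), this is below every attraction to a regular home by at least

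$$\tfrac h2\log y-w\log3-4w^2/M>0.$$

*Step 3: anchors stay apart.* Two distinct regular groups have different bundles for at least one parity. Each therefore has at least $3hy/2$ instances in tag classes absent from the other. Their frequencies lie in $[7hy,8hy]$, so $d\ge3/16$. By (5), merging them increases the sum of the terms $E$ by at least $hy/5$.

The error in (4) is $O(h\log^2y)$ per group, and $\log B(I,K)\le I\log I=O(h\log^2y)$. Such a merge thus increases the cost. If $k\ge2$ regular groups are united, pairing them and using (5) shows that the sum of the terms $E$ increases by at least $\lfloor k/2\rfloor hy/5$. Hence every proper coarsening of a legal state has a larger cost.

Moving an anchor to another group also increases the cost. Separating it from its free values lowers the sum of the terms $E$ by $O(w\log y)$, and joining the other group raises it by at least $hy/5$.

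*Step 4: moves from a legal state.* By Steps 2 and 3, an improving move must take a free value to its other home. If the value leaves a group of load 3, we compare (7) at $q=2$ with (7) at $q\ge3$. By (8), the move is not improving.

Only transfers remain. For a transfer, both attractions have $q=3$, and $\delta_i(3)+\delta_{i'}(3)$ is symmetric in the two homes. By (6), the gain is exactly the increase of the total reward.

*Step 5: the greedy merges.* At a given step, every merge changes $\log B(I,K)$ by the same nonpositive amount. We show by induction that, until all loads equal 3, each group $i\ge1$ receives values 2 and 3 of bundle $i+1$ and then value 1 of bundle $i$, and nothing else happens. Because of the frozen values, group $T$ starts with load 2 and group 0 with load 3.

Let $q\le2$ be the smallest load. A group of load $q$ has its next prescribed value available, and receiving it gives an allowed content. Recall that $\varepsilon_0\sim6y^{-4}$, whereas the other scales and the error in (7) are $O(y^{-5})$. By Steps 1 to 3, the best merge is therefore improving, adds a free value to a home of load $q$, and produces an allowed content.

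If $q\le1$, this content is a subset of values $\{2,3\}$ of bundle $i+1$, as required. If $q=2$, every group $k\ge1$ already holds values 2 and 3 of bundle $k+1$. Apart from the prescribed value, the receiving group $i$ could only take value 1 of bundle $i+1$ or, if $i=1$, value 2 of bundle 1. Neither gives an allowed content. This completes the induction.

When all loads equal 3, only value 2 of bundle 1 is left. It joins group 0 or group 1, which gives the initial state or its successor. By Step 3, the first stage stops there and the second stage keeps this grouping. Step 4 and Lemma 1 give a forced run of at least $2^{T+1}-3\ge2^T$ moves. ∎

### A.4 Lower Bounds

**Proof of Theorem 2:**

Take the largest $s$ for which $w\le m$. If $m_0$ is large enough, then $s=\Theta(m)$, $s\ge360$ and $2/h\le3/m$. Put

$$y=\lfloor n^{1/3}\rfloor,\qquad T+1=\lfloor(s/5-36)\log_5y\rfloor.\tag{9}$$

Since $s\le n^{1/4}$, we have $y/(2s\log y)\ge y^{1/5}$, so (1) holds. Moreover $T=\Theta(m\log n)$. The data set has $O(syT)=O(n^{5/6}\log n)\le n$ instances. The first statement follows from (2) and Lemma 4.

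For the second statement, give each anchor $8hy$ instances of a new class that no other value has. Then break the anchor into *pieces*. Each of its original instances, paired with one new instance, becomes a value of frequency 2. Each remaining new instance becomes a value of frequency 1. Start from the initial state, with the pieces of anchor $i$ in group $i$.

Now $M=15hy$, and $J$ has increased by $T+1$. The bound $J+M+5w\le16hy$ still holds. So do (6), (7), (8) and the comparison between homes and other groups in Step 2. The improving moves of free values are therefore unchanged.

Consider a piece. Apart from the term $H$, its attraction to the rest of its own group is at least $\log(8hy)$, and its attraction to another group is at most $\log(hy+1)$. The two terms $H$ differ by $O(1/y)$. No piece has an improving move, and Lemma 1 gives the run. The number of instances is still $O(n^{5/6}\log n)$. ∎

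**Proof of Theorem 3:**

Take $T=s$ and $y=\lceil100s\log s\rceil$. For large $s$, the right side of (1) is at least $25^s$, so (1) holds. The data set has $O(s^3\log s)$ instances, and Lemma 4 gives at least $2^s$ moves. Choose $s$ to be a small enough constant multiple of $(n/\log n)^{1/3}$. ∎

**Proof of Theorem 4:**

Take the largest $s$ for which $S+13\le J$, and define $y$ and $T$ by (9). For large $J_0$ and $n$, condition (1) holds and $2^T\ge n^{cJ}$. In the rest of the proof, constants may depend on $J$. Put

$$N=T+3,\qquad R=N^3,\qquad u=y^2N.$$

Keep the block and balance classes. Replace the tag classes by two *address* classes for each color. A value of bundle $i$ has $y^2(i+1)$ and $y^2(N-i-1)$ instances in the address classes of its color, $u$ in total. Each anchor has $R$ times the address counts of each of the six values of its bundles.

Use the filler class, and any classes left over, to give all anchors the same frequency, with $O(y)$ non-address instances each. Then add the frozen values as before. The data set has $O(y^2\log^5y)\le n$ instances.

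A transfer exchanges the frequencies of two groups. It also exchanges their counts in the two address classes concerned. The block and balance classes behave as in (6), so the gain of a transfer is again the increase of the reward. We show that no other move from a legal state is improving.

By (4) and (5), up to an error $O(y\log y)$, we may evaluate a move by applying $E$ to the address counts alone. By the chain rule, this quantity is $E$ of the six color totals, plus one term $E$ for each color.

Put $\ell(x)=(x+1)\log(x+1)-x\log x$, so that $1/(x+1)\le\ell'(x)\le1/x$. Let a free value leave a group of load $q$ for a group of load $q'$ that holds $\theta\in\{0,1\}$ values of the same color. The terms for the color totals increase by

$$u\big[\ell(6R+q')-\ell(6R+q-1)-\ell(R+\theta)+\ell(R)\big].\tag{10}$$

There are three cases.

- *A free value goes to its other home from a group of load 3.* Then $\theta=0$, and the sum of the terms for the colors does not change. Expression (10) is at least $u/(6R+4)$.
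- *A free value goes to a group that is not a home.* Expression (10) is at least $-u/R$. Within its color, the address proportions differ by at least $1/N$. By (5), the terms for this color increase by at least $u/N^2$.
- *An anchor moves.* By (5), leaving its free values saves $O(u\log R)$. For some color, its bundle differs from that of the receiving group. Joining this group costs at least $Ru/N^2=Nu$.

In each case the increase is $\Omega(y^2/\log^2y)$, which exceeds the error. Starting from the initial state, Lemma 1 gives a forced run of at least $2^T$ moves. ∎

## References

T. M. Apostol. *Introduction to Analytic Number Theory*. Springer, 1976.

P. Borwein and C. Ingalls. The Prouhet–Tarry–Escott problem revisited. *L'Enseignement Mathématique*, 40:3–27, 1994.

M. Boullé. A Bayes optimal approach for partitioning the values of categorical attributes. *Journal of Machine Learning Research*, 6:1431–1452, 2005.

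P. A. Chou. Optimal partitioning for classification and regression trees. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 13(4):340–354, 1991.

S. Har-Peled and B. Sadri. How fast is the k-means method? *Algorithmica*, 41:185–202, 2005.

J. A. Hartigan. *Clustering Algorithms*. Wiley, 1975.

K. Kurihara and M. Welling. Bayesian k-means as a "maximization-expectation" algorithm. *Neural Computation*, 21(4):1145–1172, 2009.

B. Manthey, N. Morawietz, J. van Rhijn and F. Sommer. Complexity of local search for Euclidean clustering problems. arXiv:2312.14916, 2023.

B. Manthey and J. van Rhijn. Worst-case and smoothed analysis of the Hartigan–Wong method for k-means clustering. arXiv:2309.10368, 2023.

D. Scheder and J. Tantow. PLS-complete problems with lexicographic cost functions: Max-k-SAT and Abelian permutation orbit minimization. arXiv:2510.15712, 2025.

N. Slonim, N. Friedman and N. Tishby. Unsupervised document classification using sequential information maximization. *Proceedings of SIGIR*, pp 129–136, 2002.

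A. Vattani. k-means requires exponentially many iterations even in the plane. *Discrete and Computational Geometry*, 45:596–616, 2011.
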